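# Posterior Collapse on Dense Grids in Bayesian Functional PCA with a Default Inverse Wishart Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suarez and Ghosal (2017) estimate the covariance of noisy curves with an inverse Wishart prior of random dimension $K$. They recommend $2K$ degrees of freedom, and prove nearly parametric contraction when the dimension and the grid are fixed. We determine how far the grid can be refined before even consistency is lost. We assume centered Gaussian curves, known noise variance, a basis orthonormal on the grid, and a prior guess with eigenvalues decaying like $j^{-a}$, $a>1$. The true covariance has finite rank, is dominated by the guess, and has polynomially decaying approximation error. For $n$ curves on $T$ points, the posterior is consistent if $\log n\ll T\ll n\log^a n$. If $T/(n\log^a n)$ has a finite positive limit, it concentrates on an explicit fraction of the true covariance. For a polynomial range of larger $T$ it concentrates on zero, although the noise-corrected sample covariance converges at rate $n^{-1/2}$. Under matching bounds on the approximation error we also treat all larger polynomial grid sizes, apart from boundary exponents. Consistency can be lost, regained, and lost again.

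**Keywords:** principal components, functional data, inverse Wishart prior, posterior inconsistency, phase transition.

## 1 Introduction

In functional principal component analysis, measuring each curve more often is expected to help. Minimax theory for a common grid supports this: the error consists of a sampling term and a discretization term, and the second disappears as the grid is refined (Belhakem et al., 2021; Bourarach et al., 2026).

Less is known about Bayesian procedures. Suarez and Ghosal (2017) place an inverse Wishart prior on the covariance of $K$ basis coefficients, with Poisson priors on the dimensions that are truncated only by the grid size $T$. Their default number of degrees of freedom is $2K$. Their Theorem 1 gives the rate $n^{-1/2}\log n$ when the dimensions and the grid are fixed and the truth belongs to the model. It does not address the model averaging that the method uses to handle other covariances. Yang et al. (2016) construct a related prior in which the degrees of freedom exceed the dimension by a constant.

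For multivariate data, inverse Wishart posteriors in growing dimension are studied by Gao and Zhou (2016) and Lee and Lee (2018). Lee et al. (2024) treat eigenvalue bias in spiked models. The closest negative result we know is due to Sarkar et al. (2023), who prove inconsistency of inverse Wishart scale mixtures when the dimension is proportional to $n$. There the dimension is given, the truth is well conditioned, and the sample covariance fails too. Two other precedents concern the mechanism. Gelman (2006) emphasizes the effect of inverse gamma priors on variance components near zero. Diaconis and Freedman (1993) show in binary regression that a hierarchical posterior can become inconsistent by drifting to large models.

We show that the default procedure of Suarez and Ghosal can fail on an easy problem. The true covariance may have rank one, and the sample covariance, corrected for noise, is root-$n$ consistent on every grid. Nevertheless, under the conditions of Section 3, the posterior moves to dimensions of order $n$ once $T$ reaches the order $n\log^a n$. Such dimensions have prior probability $\exp(-cn\log n)$, and they shrink the covariance toward zero. We find the exact limit at this threshold and locate the further transitions on denser grids.

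Section 2 collects the distribution theory that we use. Section 3 describes the prior and our conditions. Section 4 states and proves the results. Section 5 verifies the conditions in two examples, one of which uses a polynomial basis and a Brownian prior guess, as in the simulations of Suarez and Ghosal. Section 6 discusses remedies and limitations.

## 2 Background

We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive constants that do not depend on $n$, $T$ or the model, and $\lesssim$ is inequality up to such a constant.

Write $\Sigma\sim \mathrm{IW}_K(K+d,\Psi)$ if $\Sigma^{-1}\sim \mathrm W_K(K+d,\Psi^{-1})$. The $j$th *pivot* of a covariance matrix is the Gaussian conditional variance of coordinate $j$ given the earlier coordinates. Pivots are monotone for $\preceq$. The following facts are standard (Dawid, 1981; Gupta and Nagar, 2000).

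**(W1)** The leading $q\times q$ block satisfies $\Sigma_{11}\sim\mathrm{IW}_q(q+d,\Psi_{11})$. If $\Psi$ is diagonal and $d>1$, then
$$\mathrm E(\Sigma_{22}\mid\Sigma_{11})=\{1+\operatorname{tr}(\Psi_{11}^{-1}\Sigma_{11})\}\Psi_{22}/(d+q-1).$$

**(W2)** The pivots of $\Sigma$ are independent and distributed as $\lambda_j/\chi^2_{d+j}$, where the $\lambda_j$ are the pivots of $\Psi$.

**(W3)** If $d>1$, then $\mathrm E\Sigma=\Psi/(d-1)$. If $d>3$, summing the variances of the entries gives
$$\mathrm E\|(d-1)\Sigma-\Psi\|_F^2\le 2(\operatorname{tr}\Psi)^2/(d-3).$$

**(W4)** Let the $K\times r$ matrix $\beta$ have independent $N(0,\Sigma)$ columns given $\Sigma$. Then $\Sigma\mid\beta\sim\mathrm{IW}_K(K+d+r,\Psi+\beta\beta')$. For $d\ge0$, the marginal density of $\beta$ is
$$\omega_d\,(\det\Psi)^{-r/2}\det(I+\beta'\Psi^{-1}\beta)^{-(K+d+r)/2},\qquad \omega_d=\pi^{-Kr/2}\prod_{i=1}^r\frac{\Gamma((K+d+i)/2)}{\Gamma((d+i)/2)}.$$
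If $\Psi=\operatorname{diag}(\lambda_j)$, the same law results from drawing $W\sim\mathrm W_r(d+r,I)$ and then independent rows $N_r(0,\lambda_jW^{-1})$.

**(W5)** The Kullback–Leibler divergence satisfies
$$\mathrm{KL}\{\mathrm W_q(f,\Delta)\,\|\,\mathrm W_q(f,I)\}=\tfrac f2(\operatorname{tr}\Delta-q-\log\det\Delta).$$

We also use the usual bound for mixtures. For any probability measure $\mu$,
$$\mathrm{KL}\Big(P\,\Big\|\int Q_\theta\,\Pi(d\theta)\Big)\le \mathrm{KL}(\mu\|\Pi)+\int\mathrm{KL}(P\|Q_\theta)\,\mu(d\theta).\tag{1}$$

## 3 Model and Prior Specification

We observe $n$ independent Gaussian curves with covariance function $\kappa_0$ at points $t_1,\dots,t_T$, with independent $N(0,\sigma^2)$ errors. As in Theorem 1 of Suarez and Ghosal, the mean is known to be zero and $\sigma^2>0$ is known. We let $T=T_n$ grow.

Divide the observations by $\sqrt T$ and collect them in the $T\times n$ matrix
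$$Z=X+\sqrt\tau\,E,\qquad \tau=\sigma^2/T.$$
Here $E$ is standard Gaussian, and the columns of $X$ are $N(0,R_0)$ with $R_0=T^{-1}(\!(\kappa_0(t_i,t_j))\!)$. On this scale the Frobenius norm is the grid version of the $L_2$ norm of a kernel. For every $T$,
$$\mathrm E\|ZZ'/n-\tau I-R_0\|_F^2\le 2(\operatorname{tr}R_0+\sigma^2)^2/n.\tag{2}$$

### 3.1 Low Rank Model

Let $H_J$ contain the first $J$ basis functions evaluated on the grid, and assume $H_J'H_J=TI$. A model is a pair $m=(J,K)$ with $1\le K\le J<T$. Given a $J\times J$ scale matrix $\Xi_J$ with eigenvalues $\ell_{J,1}\ge\dots\ge\ell_{J,J}$, let $U_K$ contain its first $K$ eigenvectors. Put
$$O_m=H_JU_K/\sqrt T,\qquad P_m=O_mO_m',\qquad L_m=\operatorname{diag}(\ell_{J,1},\dots,\ell_{J,K}).$$
Model (10) of Suarez and Ghosal then reads
$$\Sigma\mid m\sim\mathrm{IW}_K(K+d_K,L_m),\qquad R=O_m\Sigma O_m',\qquad Z=B+\sqrt\tau\,E,$$
where the columns of $B$ are independent $N(0,R)$ given $R$.

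The prior on $J$ is Poisson truncated to $\{1,\dots,T-1\}$, and the prior on $K$ given $J$ is Poisson truncated to $\{1,\dots,J\}$. Both Poisson means are fixed. By Stirling's formula,
$$\Pi(J=K=k)\ge e^{-2k\log k-Ck},\qquad \Pi(K\ge k)\le e^{-2k\log k+Ck}.\tag{3}$$

### 3.2 Choice of Hyperparameters

The recommended degrees of freedom are $2K$, that is, $d_K=K$. The scale is the least-squares projection of a positive definite prior guess $\kappa^*$. With $R^*=T^{-1}(\!(\kappa^*(t_i,t_j))\!)$, it is
$$\Xi_J=H_J'R^*H_J/T,$$
so that $L_m=O_m'R^*O_m$. Section 3.4 of Suarez and Ghosal prints this formula with $\Xi^{-1}$ on the left. We read it as $\Xi$, which makes the prior mean of the covariance proportional to the projected guess.

### 3.3 Conditions

Let $e_m=\operatorname{tr}\{(I-P_m)R_0\}$ be the true variance that model $m$ omits. The following conditions are required uniformly for all large $T$, with some $c_0\in(0,1)$.

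**(A1)** For some $a>1$ and $\ell>0$, we have $\ell_{J,j}\lesssim j^{-a}$ for $j\le J$ and $\ell_{J,j}\gtrsim j^{-a}$ for $j\le c_0J$. Moreover, $j^a\ell_{J,j}\to\ell$ as $j\to\infty$ and $j/J\to0$.

**(A2)** The matrix $R_0$ has fixed rank $r\ge1$, its nonzero eigenvalues are bounded away from zero and infinity, and $R_0\preceq CR^*$.

**(A3)** We have $e_{(K,K)}\lesssim K^{-a}$. For some $s>0$, $e_{(J,K)}\gtrsim K^{-2s}$ whenever $K\le T^{c_0}$.

The domination in (A2) holds if the true principal components belong to the reproducing kernel Hilbert space of $\kappa^*$. Condition (A3) says that they are approximated at a polynomial rate. Our last theorem uses a stronger version with matching exponents.

**(A4)** For some $s>a/2$, we have $e_{(K,K)}\lesssim K^{-2s}$, and $e_{(J,K)}\gtrsim K^{-2s}$ whenever $K\le c_0T$.

## 4 Asymptotic Results

Let $\mathsf P$ be the law obtained by drawing the data from the truth and then drawing the parameters from the posterior. All limits of random quantities are in $\mathsf P$-probability. Thus $\|R-R_0\|_F\to0$ is posterior consistency. We write $K\asymp_P b_n$ if both $K/b_n$ and $b_n/K$ are $O_P(1)$.

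The first theorem reduces the problem to the posterior of $K$.

**Theorem 1.** *Assume (A1)–(A3) and $T/\log n\to\infty$. Let $(d_K)$ be a fixed nonnegative sequence with $d_K\ge2$ for $K\ge2$. Then*
$$\|(1+d_K/n)R-R_0\|_F\to0.$$

Our main result locates the threshold for the default choice. Define
$$\gamma_n=\frac{\ell\,T}{\sigma^2\,n\log^a n}.$$

**Theorem 2.** *Assume (A1)–(A3), $T/\log n\to\infty$ and $d_K=K$. Put $\eta_0=\min\{c_0,1/(2s)\}$.*

*(i) If $\gamma_n\to0$, then $K/n\to0$ and $\|R-R_0\|_F\to0$.*

*(ii) If $\gamma_n\to\gamma\in(0,\infty)$, then*
$$K/n\to x_\gamma,\qquad \Big\|R-\frac{R_0}{1+x_\gamma}\Big\|_F\to0,$$
*where $x_\gamma$ is the unique positive solution of*
$$\gamma^{1/a}\int_0^1\frac{p^{1-1/a}(1-p)^{1/a}}{(x+p^2)^{1+1/a}}\,dp=2+\frac r2.\tag{4}$$

*(iii) If $\gamma_n\to\infty$ and $T\le n^{1+\eta_0}$, then $K\asymp_P n\gamma_n^{1/(a+1)}$ and $\|R\|_F\to0$.*

On denser grids the posterior dimension falls abruptly, by a factor $n^{1+o(1)}$.

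**Theorem 3.** *Assume (A1), (A2), (A4), $d_K=K$ and $\log T/\log n\to b\in(1,\infty)$. Put $b_*=(2s+1)/(2s-a)$. Then*
$$\frac{\log K}{\log n}\to\begin{cases}1+\dfrac{b-1}{a+1},& b<b_*,\\[2mm] \dfrac b{2s+1},& b>b_*.\end{cases}$$
*Consequently $\|R\|_F\to0$ if $1<b<b_*$ or $b>\max(b_*,2s+1)$. The posterior is consistent if $b_*<b<2s+1$, an interval that is nonempty exactly when $2s>a+1$.*

The following heuristic explains the threshold. In directions where the curves have no variance, the prior keeps the fitted variances near $j^{-a}/(n+K)$. About $\{T/(n+K)\}^{1/a}$ of these exceed the noise level $\tau$, and each costs order $n$ in log likelihood. Increasing $K$ lowers all of them at once, at a price of order $\log n$ per added dimension. At $K\asymp n$ the two effects balance when $(T/n)^{1/a}\asymp\log n$.

### 4.1 Proofs

Since $r$ is fixed, with probability tending to one
$$(1-n^{-1/4})R_0\preceq XX'/n\preceq(1+n^{-1/4})R_0.$$
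We condition on such an $X$, and all bounds below are uniform in it. The posterior of $(m,R)$ depends only on $ZZ'$, and the law of $E$ is invariant under right rotations. We may therefore assume
$$X=[X_1,\,0],$$
where $X_1$ has $r$ columns. Partition $Z$, $E$ and $B$ in the same way, and put $N=n-r$ and $\beta=O_m'B_1$. Under $\mathsf P$, the $N$ columns of $Z_2$ are pure noise.

Let $\mathsf Q$ be the joint law of parameters and data under the prior. Let $D$ be the Kullback–Leibler divergence between the laws of $Z$ under $\mathsf P$ and $\mathsf Q$. The two joint laws have the same conditional distribution given $Z$, so $D=\mathrm{KL}(\mathsf P\|\mathsf Q)$.

We bound $D$ from above and then exclude events of small $\mathsf Q$-probability. This strategy goes back to Barron (1988); see also Castillo (2008).

**Lemma 1.** *For disjoint events $\mathcal E_1,\mathcal E_2$,*
$$\sum_{i=1}^2\mathsf P(\mathcal E_i)\log\frac1{\mathsf Q(\mathcal E_i)}\le D+\log3.\tag{5}$$
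*Moreover,*
$$K\log K=O_P(D+1),\quad \|B_1-X_1\|_F^2=O_P(1+D/T),\quad nTe_m=O_P(D+\log T).\tag{6}$$

*Proof.* Apply the data processing inequality to the partition formed by $\mathcal E_1$, $\mathcal E_2$ and the remainder. Its entropy is at most $\log3$, which gives (5). In particular, if $\mathsf Q(U>t)\le e^{-ct}$ for $t\ge t_0$, then a nonnegative variable $U$ is $O_P(D+1+t_0)$.

By (3), this applies to $K\log K$. It also applies with $t_0=CT$ to $\|Z_1-B_1\|_F^2/\tau$, which is $\chi^2_{rT}$ under $\mathsf Q$. Since $\|Z_1-X_1\|_F=O_P(1)$, the second bound follows.

For the third, let $u_m$ be $(I-P_m)X_1$ normalized to unit Frobenius norm, with $u_m=0$ if that matrix vanishes. Put $\zeta=\operatorname{tr}(u_m'Z_1)/\sqrt\tau$. Under $\mathsf Q$, given $m$, this variable is standard normal or zero. Hence $\zeta^2=O_P(D+1)$. Under $\mathsf P$,
$$\zeta=\|(I-P_m)X_1\|_F/\sqrt\tau+\operatorname{tr}(u_m'E_1).$$
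The last term is $O_P(\sqrt{\log T})$ uniformly over the fewer than $T^2$ models. Finally, $\|(I-P_m)X_1\|_F^2\ge ne_m/2$. □

We next describe the cost of one direction that contains only noise. Let
$$h(u)=\tfrac12\Big\{\log(1+u)-\frac u{1+u}\Big\}.$$
Then $\mathrm{KL}\{N(0,\tau I)\|N(0,\Sigma+\tau I)\}=\operatorname{tr}h(\Sigma/\tau)$. Also $0\le h'\le1/8$ and $uh'(u)\le1/2$. For $x,y>0$, define
$$\psi(y,x)=\min_{w>0}\Big[h(y/w)+\tfrac12\{w-x-x\log(w/x)\}\Big],\tag{7}$$
$$\Phi(x)=\Big(2+\frac r2\Big)x+\int_0^\infty\psi(\gamma t^{-a},x)\,dt.$$

**Lemma 2.** *The map $w\mapsto h(y/w)$ is convex, and the minimizer in (7) lies in $(x,x+1)$. The function $\psi$ is increasing in $y$, decreasing and convex in $x$, and uniformly continuous in $(\log y,x)$. It satisfies*
$$h\{y/(1+x)\}\le\psi(y,x)\le h(y/x).\tag{8}$$
*The function $\Phi$ is strictly convex, and its minimizer is the unique positive solution $x_\gamma$ of (4).*

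*Proof.* With $p=y/(w+y)$, the derivative of $h(y/w)$ in $w$ is $-p^2/(2w)$, which is increasing. The minimizer therefore satisfies
$$w=x+p^2,\qquad y=p(x+p^2)/(1-p).\tag{9}$$
The term in braces in (7) is nonnegative, so (9) gives the lower bound in (8). Taking $w=x$ gives the upper bound. Differentiating at the minimizer yields
$$y\,\partial_y\psi=p^2/2,\qquad \partial_x\psi=-\tfrac12\log(1+p^2/x).$$
By (9), $p$ increases with $y$ and decreases with $x$. The monotonicity and convexity follow. Uniform continuity follows from the bounds $1/2$ and $\frac12\log(1+1/x)$ on these derivatives, the second being decreasing and integrable at zero.

The integral in $\Phi$ is finite by (8), because $a>1$. Write $\frac12\log(1+p^2/x)=\int_0^pu/(x+u^2)\,du$. By (9), the set of $t$ for which $y=\gamma t^{-a}$ gives $p>u$ has length $[\gamma(1-u)/\{u(x+u^2)\}]^{1/a}$. Fubini's theorem now shows that $\Phi'(x)$ is the right side of (4) minus its left side. That left side decreases strictly from $\infty$ to $0$. □

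**Lemma 3** (Upper bounds on the divergence)**.** *Assume (A1)–(A3).*

*(a) For $2\le k<T$ and $d=d_k\ge2$, put $\Lambda=\min\{(T/d)^{1/a},\,k\log T\}$. Then*
$$D\le 2k\log k+\frac{rd}2\log n+\frac{rn}2\log\Big(1+\frac{nT}d\Big)+C\Big\{k+d+n+\frac{nk}d+nTe_{(k,k)}+n\Lambda\Big\}.$$

*(b) If $d_K=K$ and $\gamma_n\to\gamma\in(0,\infty)$, then for each $x>0$,*
$$D\le\{r/2+\Phi(x)+o(1)\}\,n\log n.$$

*Proof.* Restrict the mixture to $m=(k,k)$, at the cost given by (3). Write $\ell_j=\ell_{k,j}$, and let $\xi_j$ be the $j$th row of $O_m'X_1$. Apply (1) to the pair $(W,\beta)$ of (W4). Under $\mu$, take $W\sim\mathrm W_r(d+r,I/n)$ and give $\beta$ conditionally independent rows
$$N_r\big(\xi_j,\,(W/\ell_j+I/\tau)^{-1}\big).$$
By (W5), changing the law of $W$ costs at most $\frac12r(d+r)\log n$.

Given $\beta$, the blocks $Z_1$ and $Z_2$ are independent under $\mathsf Q$. The divergence for $Z_1$ is
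$$\frac1{2\tau}\Big\{\|(I-P_m)X_1\|_F^2+\sum_j\|\beta_j-\xi_j\|^2\Big\}.$$
Given $W$, the cost of changing row $j$ and its expected contribution to this display add up to
$$\tfrac12\,\xi_j'W\xi_j/\ell_j+\tfrac12\log\det(I+\ell_jW^{-1}/\tau).$$
Condition (A2) gives $O_m'X_1X_1'O_m\preceq CnL_m$. This matrix has rank at most $r$, so $\sum_j\|\xi_j\|^2/\ell_j\lesssim n$. Also $\mathrm E_\mu W=(d+r)I/n$ and $\mathrm E_\mu W^{-1}=nI/(d-1)$. Jensen's inequality gives
$$\begin{aligned}D\le{}&2k\log k+\frac{rd}2\log n+C(k+d+\log n+nTe_m)\\&+\frac r2\sum_{j\le k}\log\Big(1+\frac{n\ell_j}{(d-1)\tau}\Big)+\mathrm E_\mu D_2(\Psi).\end{aligned}\tag{10}$$
Here $\Psi=L_m+\beta\beta'$, and $D_2(\Psi)$ is the divergence for $Z_2$ when $\Sigma\sim\mathrm{IW}_k(k+d+r,\Psi)$. We record two further bounds. The choice of $\mu$ gives
$$\mathrm E_\mu\Psi\preceq L_m+O_m'X_1X_1'O_m+r\tau I,\tag{11}$$
and (A1) gives, by comparison with an integral,
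$$\sum_{j\le k}\log(1+t\ell_j)\lesssim\min\{t^{1/a},\,k\log(2+t)\}.\tag{12}$$

(a) Use (1) without changing the law of $\Sigma$, then $h(u)\le\frac12\log(1+u)$, and then Jensen's inequality. This gives
$$\mathrm E_\mu D_2(\Psi)\le\frac n2\log\det\Big(I+\frac{\mathrm E_\mu\Psi}{(d+r-1)\tau}\Big).$$
The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. The three terms of (11) therefore contribute at most $Cn\Lambda$, $\frac{rn}2\log(1+nT/d)+Cn$ and $Cnk/d$. The sum in (10) is at most $Cn\Lambda$, because $\log(1+nu)\le n\log(1+u)$.

(b) Take $k=d=\lceil xn\rceil$. Then $nTe_m\lesssim nTk^{-a}=o(n)$, and the sum in (10) is $O(T^{1/a})=o(n)$. The terms of (10) other than the last thus total $\{(2+r/2)x+o(1)\}n\log n$.

To bound $D_2(\Psi)$, work in an eigenbasis of $\Psi$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Interlacing gives $\lambda_{j+r}\le\ell_j$. Fix $A>1$ and put
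$$q=\lfloor A\log n\rfloor,\qquad f=d+r+q,\qquad y_j=\lambda_j/(n\tau).$$
Let $w_j$ be the minimizer for $\psi(y_j,x)$, and let $\Delta=\operatorname{diag}(w_1/x,\dots,w_q/x)\succeq I$. In (1), change the law of the leading block to that of
$$\Sigma_{11}=\Psi_{11}^{1/2}\Delta^{-1/2}V^{-1}\Delta^{-1/2}\Psi_{11}^{1/2},\qquad V\sim\mathrm W_q(f,I),$$
and keep the conditional law of the rest of $\Sigma$. By (W1) and (W5), this costs
$$\frac f{2x}\sum_{j\le q}\{w_j-x-x\log(w_j/x)\},\qquad\text{where } f/x\sim n.$$

We have $\Sigma_{11}/\tau\preceq\theta\operatorname{diag}(y_j/w_j)$ with $\theta=xn\|V^{-1}\|$. Since $q^2/d\to0$, (W3) gives $\mathrm E\log_+\theta\to0$. Using $uh'(u)\le1/2$, we obtain, uniformly in $\Psi$,
$$\mathrm E\operatorname{tr}h(\Sigma_{11}/\tau)\le\sum_{j\le q}h(y_j/w_j)+o(q).$$
Interlacing and $h'\le1/8$ give
$$\operatorname{tr}h(\Sigma/\tau)\le\operatorname{tr}h(\Sigma_{11}/\tau)+\operatorname{tr}\Sigma_{22}/(8\tau).$$
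By (W1) and $\Delta\succeq I$, we have $\mathrm E\operatorname{tr}\Sigma_{22}\lesssim q^{1-a}/d$. Combining these bounds,
$$D_2(\Psi)\le(1+o(1))\,n\sum_{j\le q}\psi(y_j,x)+\{C_{x,\gamma}A^{1-a}+o(1)\}\,n\log n.$$

For $j\le r$, (11) gives $\mathrm E_\mu y_j\lesssim T$. By (8) and Jensen's inequality, $\mathrm E_\mu\psi(y_j,x)\le(\frac12+o(1))\log n$. The remaining terms sum to at most
$$\sum_{j\le q}\psi\Big(\frac{\ell_j}{n\tau},x\Big)=\Big\{\int_0^A\psi(\gamma t^{-a},x)\,dt+o(1)\Big\}\log n.$$
This is a Riemann sum at $t=j/\log n$. It converges by (A1), with domination supplied by (8). Let $A\to\infty$. □

The next lemma supplies the matching bound for every dimension.

**Lemma 4** (Prior probability of typical data)**.** *Assume (A1), (A2), $d_K=K$, $\log T=O(\log n)$ and $D=o(nT)$. There is an event $\mathcal A\subset\{K\ge r\}$ with $\mathsf P(\mathcal A)\to1$ such that, for all $r\le q\le k<T$,*
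$$\begin{aligned}-\log\mathsf Q(\mathcal A,K=k)\ge{}&\frac{rn}2\log T+\Big(2+\frac r2\Big)k\log n-C(k+n+qn^{3/4})\\&+N\sum_{j=r+1}^q\psi\Big(\frac{\ell_{k,j}}{n\tau},\frac{k+r+q}N\Big).\end{aligned}\tag{13}$$

*Proof.* Choose $c_1>0$ with $X_1'X_1\succeq9c_1nI$, and let
$$\mathcal A_1=\{\|B_1-X_1\|_F^2\le c_1n\}.$$
By (6), $\mathsf P(\mathcal A_1)\to1$. In any model compatible with $\mathcal A_1$, the matrix $O_m'X_1$ has $r$ singular values of at least $2\sqrt{c_1n}$. In particular, $K\ge r$.

For each such model, fix an orthonormal basis of $\mathbb R^K$ as follows. The first $r$ vectors span the columns of $O_m'X_1$. The others diagonalize the corresponding Schur complement of $L_m$, in decreasing order. The inverse of this Schur complement is a compression of $L_m^{-1}$ of codimension $r$. By interlacing, the $j$th pivot of $L_m$ is at least $\ell_{J,j}$ for $j>r$. Since the bases $H_J$ are nested, interlacing also gives $\ell_{J,j}\ge\ell_{K,j}$.

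In this basis, on $\mathcal A_1$, the top $r\times r$ block of $\beta$ has singular values of at least $\sqrt{c_1n}$. The pivots $\lambda_j$ of $L_m+\beta\beta'$ therefore satisfy
$$\lambda_j\ge c_1n\quad(j\le r),\qquad\lambda_j\ge\ell_{K,j}\quad(j>r).\tag{14}$$

Let $\mathcal A_2$ be the event that every row of $O_m'Z_2$, in the same basis, has squared norm at most $(1+n^{-1/4})N\tau$. There are fewer than $T^3$ rows over all models. Under $\mathsf P$, each violates the bound with probability at most $e^{-c\sqrt n}$. Hence $\mathcal A=\mathcal A_1\cap\mathcal A_2$ has $\mathsf P$-probability tending to one.

Now fix $m=(J,k)$ and work under $\mathsf Q$. On $\mathcal A_1$ we have $\det(I+\beta'L_m^{-1}\beta)\ge(cn)^r$. By (W4) and Stirling's formula, the moment of order $k/2$ of this determinant is $\omega_k/\omega_0\le e^{Ck}$. Markov's inequality gives
$$\mathsf Q(\mathcal A_1\mid m)\le e^{Ck}n^{-rk/2}.\tag{15}$$

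Condition further on $\beta$. By (W2) and (W4), the pivots $v_j$ of $\Sigma$ are independent and distributed as $\lambda_j/\chi^2_{k+r+j}$. Given $\Sigma$ and the earlier rows of signal and noise, row $j$ of $O_m'Z_2$ is Gaussian with covariance $(v_j+\tau)I_N$. The probability of a centered ball is largest when the mean is zero. With $u=v_j/\tau$, the row therefore meets its bound with probability at most
$$\Pr\Big(\chi_N^2\le\frac{(1+n^{-1/4})N}{1+u}\Big)\le\exp\{-Nh(u)+n^{3/4}\},$$
where we used $\mathrm Ee^{-u\chi_N^2/2}=(1+u)^{-N/2}$. It follows that
$$\mathsf Q(\mathcal A_2\mid m,\beta)\le e^{qn^{3/4}}\prod_{j\le q}\mathrm E\,e^{-Nh(v_j/\tau)}.$$

For one factor, put $y=\lambda_j/(N\tau)$ and $x=(k+r+j)/N$, and let $w_*$ be the minimizer in (7). Convexity and (9) give
$$h(y/w)\ge h(y/w_*)-\theta(w-w_*),\qquad\theta=\tfrac12(1-x/w_*).$$
Substitute $w=\chi^2_{Nx}/N$ and use $\mathrm Ee^{\theta\chi^2_{Nx}}=(w_*/x)^{Nx/2}$. This yields
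$$\mathrm E\,e^{-Nh(v_j/\tau)}\le e^{-N\psi(y,x)}.$$

For $j\le r$, (8), (14) and $h(u)\ge\frac12(\log u-1)$ give $N\psi(y,x)\ge\frac n2\log T-C(k+n)$. For $j>r$, use (14) and the monotonicity of $\psi$. These bounds do not depend on $J$. Combining them with (15), (3) and $k\log k\ge k\log n-n$ proves (13). □

We will use the following consequence. Suppose that $q=q_n\to\infty$, and that $I_n$ is a set of integers $k\ge q/c_0$ on which $T/\{q^a(n+k)\}\ge c_2>0$. By (A1) and (8), each summand in (13) is bounded below by a positive constant. Summing over $k<T$ gives $\mathsf Q(\mathcal A,K\in I_n)\le e^{-cnq}$ for large $n$. Hence (5) implies
$$\mathsf P(K\in I_n)\le C\,\frac D{nq}+o(1),\tag{16}$$
where $C$ depends on $q$ and $I_n$ only through $c_2$.

*Proof of Theorem 1.* Lemma 3(a) with fixed $k$ gives $\limsup D/(nT)\lesssim k^{-a}$. Hence $D=o(nT)$, and (6) gives $\|B_1B_1'/n-R_0\|_F\to0$.

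Put $S=R(R+\tau I)^{-1}$, so that $0\preceq S\preceq I$. Gaussian conjugacy represents $B_2$ under $\mathsf P$ as
$$B_2=\sqrt\tau\,(SE_2+S^{1/2}G),$$
where $G$ is standard Gaussian. Whatever the value of $S$, we have $\|B_2\|_F^2=O_P(n)$ and $\|B_2\|^2=O_P\{\tau(n+T)\}=o_P(n)$. Thus
$$\|B_2B_2'\|_F\le\|B_2\|\,\|B_2\|_F=o_P(n).$$

Given $(m,B,Z)$, the law of $\Sigma$ is $\mathrm{IW}_K(K+d_K+n,\,L_m+O_m'BB'O_m)$. Its scale matrix has trace $O_P(n)$, and $\operatorname{tr}L_m=O(1)$. By (W3),
$$\|(n+d_K-1)R-BB'\|_F=O_P(\sqrt n).$$
Divide by $n$ to finish the proof. □

*Proof of Theorem 2.* By Theorem 1, it suffices to prove the statements about $K$. The preceding proof showed that $D=o(nT)$, so Lemma 4 applies. Summing its bound over $k$ costs at most $\log T$ in the exponent, which is negligible below.

(i) Fix $\epsilon>0$. We may assume $T>\epsilon n$, since otherwise $K\le\epsilon n$. Then $\log T\sim\log n$. For $0<\eta<\epsilon/2$, Lemma 3(a) with $k=\lceil\eta n\rceil$ gives
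$$D\le\{r/2+(2+r/2)\eta+o(1)\}\,n\log n.$$
Here we used $nTk^{-a}=o(n)$ and $(T/k)^{1/a}=o(\log n)$. Taking $q=r$ in (13) gives
$$-\log\mathsf Q(\mathcal A,K\le\epsilon n)\ge\{r/2-o(1)\}\,n\log n,$$
$$-\log\mathsf Q(\mathcal A,K>\epsilon n)\ge\{r/2+(2+r/2)\epsilon-o(1)\}\,n\log n.$$
By (5), $\limsup\mathsf P(K>\epsilon n)\le\eta/\epsilon$. Let $\eta\to0$.

For the other two parts, put $\rho_n=\gamma_n^{1/(a+1)}$, so that $T\asymp n\rho_n^{a+1}\log^an$. Whenever $\liminf\gamma_n>0$ and $\log T=O(\log n)$, Lemma 3(a) with $k=\lceil n\rho_n\rceil$ and (6) give
$$D\lesssim n\rho_n\log n,\qquad K=O_P(n\rho_n),\qquad e_m=O_P(\rho_n\log n/T)=o_P(1/n).\tag{17}$$
By (A3), it follows that $\mathsf P(K>n^{\eta_0})\to1$.

(ii) Let $\Phi_A$ be $\Phi$ with its integral restricted to $[1/A,A]$. In (13), take $q=\lfloor A\log n\rfloor$ and retain the terms with $j\ge(\log n)/A$. Uniformly over $n^{\eta_0}<k<T$ and these $j$,
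$$\frac{k+r+q}N=\frac kn+o(1),\qquad\frac{\ell_{k,j}}{n\tau}=(1+o(1))\,\gamma\Big(\frac j{\log n}\Big)^{-a}.$$
The uniform continuity of $\psi$ therefore gives, uniformly in $k$,
$$-\log\mathsf Q(\mathcal A,K=k)\ge(1-o(1))\{r/2+\Phi_A(k/n)\}\,n\log n.\tag{18}$$

Fix $0<\epsilon<x_\gamma$ and define $\delta>0$ by $2\delta=\min_\pm\Phi(x_\gamma\pm\epsilon)-\Phi(x_\gamma)$. Let $\eta>0$. The convex functions $\Phi_A$ increase to $\Phi$, uniformly on compact subsets of $(0,\infty)$. For large $A$ we therefore have $\Phi_A\ge\Phi(x_\gamma)-\eta$ on $[x_\gamma-\epsilon,x_\gamma+\epsilon]$, and $\Phi_A\ge\Phi(x_\gamma)+\delta$ at its endpoints. Since $\Phi_A(x_\gamma)\le\Phi(x_\gamma)$, convexity extends the second bound to all points outside the interval.

Let $\mathcal E_1$ and $\mathcal E_2$ be the parts of $\mathcal A\cap\{K>n^{\eta_0}\}$ on which $K/n$ lies inside and outside this interval. With $F=r/2+\Phi(x_\gamma)$, Lemma 3(b), (5) and (18) give
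$$(F-\eta)\mathsf P(\mathcal E_1)+(F+\delta)\mathsf P(\mathcal E_2)\le F+o(1).$$
The two probabilities sum to $1-o(1)$, so $\limsup\mathsf P(\mathcal E_2)\le\eta/\delta$. Let $\eta\to0$.

(iii) Since $T\le n^{1+\eta_0}$, we have $\rho_n\log n=o(n^{\eta_0})$. Hence
$$K/(\rho_n\log n)\to\infty.\tag{19}$$
Fix $\epsilon>0$, and take $q=\lfloor\epsilon^{-1/a}\rho_n\log n\rfloor$ and $I_n=[q/c_0,\,\epsilon n\rho_n]$. For large $n$ we have $n+k\le2\epsilon n\rho_n$ on $I_n$. Thus $T/\{q^a(n+k)\}$ is bounded below by a constant that does not depend on $\epsilon$. By (16), (17) and (19),
$$\limsup\mathsf P(K\le\epsilon n\rho_n)\le C\epsilon^{1/a}.$$
Together with (17), this proves $K\asymp_Pn\rho_n$. □

*Proof of Theorem 3.* Condition (A4) implies (A3). Also $\rho_n=n^{(b-1)/(a+1)+o(1)}$, and $b<b_*$ is equivalent to $(b-1)/(a+1)<b/(2s+1)$.

Suppose that $b<b_*$. Then $(\rho_n\log n)^{2s+1}=o(T)$. For fixed $M$, the inequality $K\le M\rho_n\log n$ and (A4) would give
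$$e_m\gtrsim(M\rho_n\log n)^{-2s}\gg\rho_n\log n/T.$$
By (17), this has vanishing probability. Thus (19) holds, and the rest of the proof of Theorem 2(iii) gives $K\asymp_Pn\rho_n$.

Suppose that $b>b_*$, and put $k_n=\lceil T^{1/(2s+1)}\rceil$. Lemma 3(a) with $k=k_n$ gives $D\lesssim nk_n\log n$. By (6), $e_m=O_P(k_n^{-2s}\log n)$ and $K=O_P(nk_n)$. Using (A4), for each $\epsilon>0$,
$$\mathsf P(k_nn^{-\epsilon}\le K\le nk_n\log n)\to1.$$
Take $q=\lceil k_n\log^2n\rceil$ and $I_n=[q/c_0,\,nk_n\log n]$. On this interval,
$$\frac T{q^a(n+k)}\ge n^{\,b-1-(a+1)b/(2s+1)-o(1)}\to\infty.$$
By (16), $\mathsf P(K\in I_n)\to0$. Hence $k_nn^{-\epsilon}\le K\le q/c_0$ with probability tending to one, which gives the stated limit.

The conclusions about $R$ follow from Theorem 1. □

## 5 Examples

We use the grid $t_i=(i-\frac12)/T$ and the Brownian guess $\kappa^*(u,v)=\min(u,v)$. The true curves are standard normal multiples of one fixed function $\phi$, so $r=1$.

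### 5.1 Sine Basis

Let $g_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$. The functions $g_1,\dots,g_T$ are orthonormal on the grid, where also $g_{2T+1-j}=g_j$ and $g_{j+2T}=-g_j$. The expansion
$$\kappa^*(u,v)=\sum_j\frac{g_j(u)g_j(v)}{(j-\frac12)^2\pi^2}$$
then shows that they diagonalize $R^*$, with eigenvalues
$$\ell_j^*=\pi^{-2}\sum_{i\in\mathbb Z}(j-\tfrac12+2iT)^{-2}=\Big\{2T\sin\frac{(j-\frac12)\pi}{2T}\Big\}^{-2}.\tag{20}$$
For this basis $\ell_{J,j}=\ell_j^*$, so (A1) holds with $a=2$ and $\ell=\pi^{-2}$.

Take $\phi=\sum_jj^{-s-1/2}g_j$ with $s>1$. It belongs to the reproducing kernel Hilbert space of $\kappa^*$, which gives (A2). Its grid coefficients are $j^{-s-1/2}+O(T^{-s-1/2})$ for $j\le T$. The sum of their squares over $j>K$ is $e_{(J,K)}$, so (A4) holds.

For $s=2$ and $T=\lceil n^b\rceil$, Theorems 2 and 3 give the following behavior for this single truth and prior.

| Grid exponent | Posterior dimension | Posterior covariance concentrates at |
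|---|---|---|
| $0<b\le1$ | $o_P(n)$ | $R_0$ |
| $1<b<5/2$ | $n^{(b+2)/3+o_P(1)}$ | $0$ |
| $5/2<b<5$ | $n^{b/5+o_P(1)}$ | $R_0$ |
| $b>5$ | $n^{b/5+o_P(1)}$ | $0$ |

### 5.2 Polynomial Basis

Now use Legendre polynomials, orthonormalized on the grid, and take $\phi(t)=(t-\frac12)_+$. Condition (A2) holds because $\phi(0)=0$ and $\phi'\in L_2$. Jackson's theorem (DeVore and Lorentz, 1993) approximates a Lipschitz function uniformly within $C/K$ by a polynomial of degree less than $K$. Hence $e_{(K,K)}\lesssim K^{-2}$. It remains to check (A1) and the lower bound in (A3).

Let $P=P_{(J,J)}$. Let $F_k$ project onto the sampled functions $g_1,\dots,g_k$, and put $F=F_{\lfloor J/20\rfloor}$. For $j\le J/20$, the Taylor polynomial of $g_j$ of degree $J-1$ has uniform error at most $\sqrt2(e\pi/20)^J$. Hence $\|(I-P)F\|\lesssim2^{-J}$. Splitting $R^*$ as $R^*F+R^*(I-F)$ gives, in operator norm,
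$$PR^*P=R^*F+S+O(2^{-J}),$$
where $S\succeq0$, $SF=0$ and $\|S\|\le\ell^*_{\lfloor J/20\rfloor+1}$.

By (20), $\ell_K^*-\ell^*_{K+1}\gtrsim K^{-3}$ for $K\le T/20$. A perturbation of norm $\varepsilon$ moves eigenvalues by at most $\varepsilon$. It moves a leading spectral projection by at most $2\varepsilon$ divided by the gap (Davis and Kahan, 1970). Thus, for $j,K\le J/20$,
$$|\ell_{J,j}-\ell_j^*|\lesssim2^{-J},\qquad\|P_{(J,K)}-F_K\|\lesssim K^32^{-J}.\tag{21}$$
Interlacing gives $\ell_{J,j}\le\ell_j^*$ for all $j$. This proves (A1), again with $a=2$ and $\ell=\pi^{-2}$.

For $M\lesssim T^{1/6}$, let $p$ be the least-squares fit to $\phi$ on the grid, either by polynomials of degree at most $M$ or by $g_1,\dots,g_M$. Its mean square on the grid is at most one. We claim that $\|p''\|_\infty\lesssim M^5$. For sines this follows from the Cauchy–Schwarz inequality. For polynomials, Markov's inequality $\|p'\|_\infty\le2M^2\|p\|_\infty$ shows that $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(4M^2)$. Therefore $\|p\|_\infty\lesssim M$, and two further applications give the claim.

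Choose a multiple $\delta\le1/4$ of $1/T$ with $\delta\asymp M^{-5}$ and $\delta\|p''\|_\infty\le1/4$. The second difference of $\phi$ with step $\delta$ is $(\delta-|t-\frac12|)_+$. That of $\phi-p$ is therefore at least $\delta/4$ when $|t-\frac12|\le\delta/2$. Summing squares over these grid points gives
$$T^{-1}\sum_i\{\phi(t_i)-p(t_i)\}^2\gtrsim\delta^3\gtrsim M^{-15}.$$

Let $K\le T^{1/6}$, and let $C_1\ge20$ be a large constant. If $J\le C_1K$, the polynomial bound gives $e_{(J,K)}\gtrsim K^{-15}$. If $J>C_1K$, the sine bound and (21) give
$$e_{(J,K)}^{1/2}\ge cK^{-15/2}-CK^32^{-C_1K}\gtrsim K^{-15/2}.$$
This proves (A3). Theorem 2 therefore applies with threshold $n\log^2n$. At $T\sim\gamma\pi^2\sigma^2n\log^2n$, the posterior concentrates at $R_0/(1+x)$, where
$$\sqrt\gamma\int_0^1\frac{\sqrt{p(1-p)}}{(x+p^2)^{3/2}}\,dp=\frac52.$$

## 6 Discussion

The fixed-dimensional theorem of Suarez and Ghosal cannot be extended to their full default prior on arbitrary grids, even with a slower rate. The obstruction is that $K$ controls both the approximation space and the strength of shrinkage, and the posterior may enlarge the space in order to shrink more.

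The failure concerns scale. By Theorem 1, principal components with separated nonzero eigenvalues remain consistent, as do ratios of the first $r$ eigenvalues. Plots of these quantities would not reveal the collapse. The same theorem gives two remedies under (A1)–(A3) and $T/\log n\to\infty$. One can use $K+d$ degrees of freedom for a fixed $d\ge2$, as in the parametrization of Dawid (1981), or multiply each posterior draw of the covariance by $1+K/n$.

Our results concern the prior with dimension truncated at $T-1$. The numerical work of Suarez and Ghosal uses small fixed caps, and we draw no conclusion about those experiments. We have not treated unknown mean or noise variance, bases that are not orthonormal on the grid, or truths of infinite rank. Consistency at the boundary exponents of Theorem 3 also remains open.
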